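\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\arabic*),leftmargin=2.2em}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\dbar}{\bar\partial}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\strue}{\sigma^{\mathrm{true}}}

\title{Uniqueness for Electrical Impedance Tomography
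with Voltages Varying in One Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Electrical impedance tomography (EIT) seeks a conductivity from the currents
produced by boundary voltages. A recent neural stream function method is
tested with the voltages $\sin(k\,e\cdot x)$ and $\cos(k\,e\cdot x)$ for one
fixed vector $e$. Even with all frequencies $k$, the closed span of these
ridge voltages has infinite codimension. We ask whether they determine the
conductivity. We prove that on every convex polygon, for all but finitely many
directions, they determine every Lipschitz conductivity with known boundary
values. Currents near two boundary points suffice. If the polygon has no
parallel edges, only an axis of symmetry can be exceptional. For directions of
symmetry, we give explicit sufficient conditions, which cover all four test
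conductivities of the neural method. The main tool is a new uniqueness
theorem: the orders to which the stream functions vanish at a single boundary
point determine the conductivity. The conductivity need not be known in a
neighborhood of that point.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In electrical impedance tomography (EIT), voltages are applied to the boundary
of a body, and the resulting currents are used to find its conductivity. The
uniqueness question goes back to Calder\'on \cite{Calderon}. In the plane, the
full Dirichlet-to-Neumann map determines conductivities with two derivatives
\cite{Nachman}, Lipschitz conductivities \cite{BU}, and bounded measurable
conductivities \cite{AP}. These theorems use every boundary voltage, whereas
computations use a few voltages from a convenient family.

Several results reduce the required data. It is enough to apply all voltages
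supported in one arc and to measure the currents there. This was proved for
smooth conductivities by Imanuvilov, Uhlmann, and Yamamoto \cite{IUY}, and
recently for bounded measurable conductivities by Harrach \cite{Harrach}.
Hyv\"onen, Piiroinen, and Seiskari \cite{HPS} showed that distributional
measurements at one boundary point suffice if the conductivity equals one in
a neighborhood of the boundary; see also \cite{Seiskari}. Finitely many
measurements suffice in suitable finite dimensional classes
\cite{AS,Harrach2019}.

Li \cite{Li} recently introduced a neural stream function method for Lipschitz
conductivities with known boundary values. Under a stability assumption, the
reconstructions approach the set $\M$ of all conductivities that fit the data.
The experiments in \cite{Li} give accurate images on the square $(-1,1)^2$
from the voltages
\[
\sin\bigl(k(x_1+x_2)\bigr),\qquad \cos\bigl(k(x_1+x_2)\bigr),\qquad k=1,2.
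\]
All four are ridge functions, that is, functions of a single linear variable
$e\cdot x$.

This choice raises a question that we have not seen considered. If the
sequence is continued to all $k$, does $\M$ shrink to the true conductivity?
A ridge voltage takes equal values at the two ends of every chord
perpendicular to $e$. Hence the closed span of the sequence has infinite
codimension, and there is no arc for which it contains all voltages supported
in that arc. On a convex polygon, it contains no nonzero voltage supported in
one edge. The local data theorems therefore do not apply. The analytic
continuation in \cite{HPS} is also unavailable, since the conductivity is
unknown and only Lipschitz near the boundary.

In this paper, we show that the answer is positive on every convex polygon for
all but finitely many directions (Theorem~\ref{thm:ridge}). The currents are
needed only near the ends of one chord, or near one vertex. If no two edges
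are parallel, the result holds in every direction that is not an axis of
symmetry. The diagonal direction used in \cite{Li} is such an axis. In this
situation, we prove uniqueness when the true conductivity has a suitable
asymmetry at one vertex (Theorem~\ref{thm:corner}), and also when it is exactly
symmetric (Theorem~\ref{thm:symmetric}). The competing conductivity is
arbitrary in both results. They cover all four examples in \cite{Li}, but they
do not cover every true conductivity in a direction of symmetry.

The proof uses the boundary trace of the stream function. By reciprocity, two
conductivities with the same ridge data have stream functions whose difference
is equal at the two ends of each chord, for any voltage supported where the
currents are measured. Near a corner, this relation links the orders to which
the two stream functions vanish. We prove that these orders already determine
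the conductivity (Theorem~\ref{thm:orders}).

We work with the generalized analytic functions of Bers and Vekua
\cite{Bers,Vekua}. Exponentially growing solutions of the first order system
were used in \cite{BU}, nonlinear holomorphic phases in \cite{Bukhgeim,IUY},
and reflection across the boundary in \cite{APL}. The closest argument is that
of Harrach \cite{Harrach}, who recovers the full map from the local map through
solutions of polynomial growth and an expansion of the pairings between
disjoint intervals. We also use polynomial solutions and such an expansion.
Here the local map is not given, and we start only from the linear spaces
spanned by the boundary traces of the polynomial solutions.

Section~\ref{sec:problem} formulates the problem and gives the reciprocity
relation. Section~\ref{sec:plane} studies a first order equation in the whole
plane. We prove the uniqueness theorems in Section~\ref{sec:uniqueness} and
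apply them to the neural method in Section~\ref{sec:application}.
Section~\ref{sec:conclusion} lists the remaining cases. Two auxiliary proofs
are placed in the appendices.

\section{The inverse problem and ridge voltages}
\label{sec:problem}

In this section, we fix the admissible class and the measurements. We then
introduce a geometric condition on the direction and express the data in terms
of stream functions.

Let $\Omega\subset\R^2$ be a bounded convex domain whose boundary consists of
finitely many closed $C^{1,1}$ arcs. The interior angle at each boundary point
lies in $(0,\pi]$, and the points where it is less than $\pi$ are the vertices.
Following \cite{Li}, we fix $0<c_1\leq c_2$ and a boundary value $\sigma_b$,
and set
\[
\A=\{\sigma\in C^{0,1}(\overline\Omega):
c_1\leq\sigma\leq c_2,\ \sigma|_{\partial\Omega}=\sigma_b\}.
\]
For a real voltage $f\in H^{1/2}(\partial\Omega)$, let $u_\sigma(f)$ solve
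$\diver(\sigma\nabla u)=0$ with trace $f$. The map
$\Lambda_\sigma f=\sigma\partial_nu_\sigma(f)$ is symmetric. The stream
function $\psi_\sigma(f)$ is defined up to a constant by
$(\partial_{x_2}\psi,-\partial_{x_1}\psi)=\sigma\nabla u$. Identifying $\R^2$
with $\CC$, we write this relation as
\begin{equation}
\dbar\psi=i\sigma\,\dbar u.
\label{eq:stream}
\end{equation}
A \emph{smooth voltage} is the restriction to $\partial\Omega$ of a function in
$C^\infty(\R^2)$. For such a voltage, both fields belong to
$H^2(\Omega)\subset C(\overline\Omega)$, and the positively oriented tangential
derivative satisfies
$\partial_\tau\psi_\sigma(f)=\Lambda_\sigma f\in L^2(\partial\Omega)$; see
\cite{Grisvard} and \cite[Section~2]{Li}.

Fix $e\in\R^2\setminus\{0\}$, and let $[t_0,t_1]$ be the range of $e\cdot x$ on
$\overline\Omega$. We normalize the length of $e$ so that $t_1-t_0<2\pi$.
In \cite{Li}, $e=(1,1)$ and $t_1-t_0=4$. The ridge voltages are
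\begin{equation}
f_{2k-1}(x)=\sin(k\,e\cdot x),\qquad f_{2k}(x)=\cos(k\,e\cdot x),
\qquad k=1,2,\ldots.
\label{eq:voltages}
\end{equation}
For $\strue\in\A$ and a relatively open set $\Gamma\subset\partial\Omega$,
define
\[
\M_\Gamma=\{\sigma\in\A:\Lambda_\sigma f_j=\Lambda_{\strue}f_j
\text{ a.e. on }\Gamma\text{ for all }j\geq1\}.
\]
Our question is whether $\M_\Gamma=\{\strue\}$.

For $t_0<t<t_1$, let $x_+(t)$ and $x_-(t)$ be the ends of the chord
$\overline\Omega\cap\{e\cdot x=t\}$. We label them continuously and extend them
by continuity to $[t_0,t_1]$.

\begin{definition}
\label{def:unbalanced}
Let $t_*\in[t_0,t_1]$, $p=x_+(t_*)$, $p'=x_-(t_*)$, and
\[
\lambda(t)=\frac{|x_+(t)-p|}{|x_-(t)-p'|},\qquad t\neq t_*.
\]
We call $t_*$ an \emph{unbalanced level} in either of the following cases.
\begin{enumerate}
\item $t_*\in\{t_0,t_1\}$, $p=p'$, and $\lambda(t)$ does not tend to $1$ as
$t\to t_*$.
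\item $t_0<t_*<t_1$, and the left and right limits of $\lambda$ at $t_*$
differ.
\end{enumerate}
\end{definition}

\begin{proposition}
\label{prop:polygon}
Let $\Omega$ be a convex polygon, and suppose that $e$ has no unbalanced level.
Then $e$ is normal to an edge or parallel to the bisector of an interior angle.
If $\Omega$ has no parallel edges, then $\Omega$ is symmetric about a line
parallel to $e$.
\end{proposition}

\begin{proof}
If $e$ is not normal to an edge, then $t_0$ is attained only at a vertex.
Since $\lambda\to1$ there, the two incident edges make equal angles with $e$.
This proves the first assertion.

The function $|x_+'|/|x_-'|$ is piecewise constant. It has no jump, since no
interior level is unbalanced. If there are no parallel edges, one of $t_0,t_1$
is attained only at a vertex, so this function equals $1$. The vectors $x_+'$
and $x_-'$ then have equal lengths and equal components along $e$. They are not
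parallel, so their components perpendicular to $e$ are opposite. Thus the
midpoints of all chords lie on one line parallel to $e$.
\end{proof}

The following lemma is the only place where the measurements are used.

\begin{lemma}
\label{lem:reciprocity}
Let $\sigma_1=\strue$ and $\sigma_2\in\M_\Gamma$. Let $f$ be a smooth voltage
supported in $\Gamma$, and set $\omega=\psi_{\sigma_1}(f)-\psi_{\sigma_2}(f)$.
Then $\int_{\partial\Omega}H(e\cdot x)\,d\omega=0$ for every bounded Borel
function $H$. In particular,
\begin{equation}
\omega(x_+(t))=\omega(x_-(t)),\qquad t_0\leq t\leq t_1.
\label{eq:even}
\end{equation}
\end{lemma}

\begin{proof}
The symmetry of the two maps gives
\[
\int_{\partial\Omega}f_j\,d\omega
=\int_{\partial\Omega}f_j(\Lambda_{\sigma_1}-\Lambda_{\sigma_2})f\,ds
=\int_\Gamma f(\Lambda_{\sigma_1}-\Lambda_{\sigma_2})f_j\,ds=0.
\]
Also $\int_{\partial\Omega}d\omega=0$. The image of $d\omega$ under
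$x\mapsto e\cdot x$ is thus a finite measure on an interval of length less
than $2\pi$ with no nonzero Fourier coefficient. Hence it is zero. Taking the
indicator of $[t_0,t]$ for $H$ gives \eqref{eq:even} for $t_0<t<t_1$, and the
endpoints follow by continuity.
\end{proof}

\section{The first order equation in the plane}
\label{sec:plane}

In this section, we study the equation
\begin{equation}
\dbar F=a\overline F,\qquad a\in L^q(\CC)\cap L^{q'}(\CC),
\label{eq:vekua}
\end{equation}
where $2<q<\infty$ and $q'$ is the conjugate exponent. All coefficients below
belong to this class. A \emph{solution for $a$} is a continuous distributional
solution of \eqref{eq:vekua}. We call a function $g$ \emph{real symmetric} if
$g(\bar z)=\overline{g(z)}$. Our aim is to recover a real symmetric coefficient
from the traces of its polynomial solutions on two real half lines.

\subsection{Normalized solutions}

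Let $\mathcal Cg=(\pi z)^{-1}*g$ be the Cauchy transform, and let $\mathcal B$
be the closed unit ball of $L^\infty(\CC)$. We use the following standard facts
\cite{Bers,Vekua}, whose proof is recalled in Appendix~\ref{app:vekua}.

\begin{lemma}
\label{lem:vekua}
The following statements hold.
\begin{enumerate}
\item Every solution for $a$ in an open set has the form $He^s$, where $H$ is
holomorphic in that set, and $s$ is continuous on $\CC$ and tends to zero at
infinity.
\item Let $F$ be a solution for $a$ outside a finite set. If
$F=o(|z-z_0|^{-1})$ at each point $z_0$ of this set and $F\to0$ at infinity,
then $F=0$.
\item For each $\eta\in\mathcal B$, there is a unique solution $m_a^\eta$ for
$a\eta$ on $\CC$ that tends to $1$ at infinity. It satisfies
\[
m_a^\eta=1+\mathcal C\bigl(a\eta\,\overline{m_a^\eta}\bigr),\qquad
C_a^{-1}\leq|m_a^\eta|\leq C_a,
\]
with $C_a$ independent of $\eta$. If $\eta_n\to\eta$ weak-$*$ in $\mathcal B$,
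then $m_a^{\eta_n}\to m_a^\eta$ uniformly.
\item If $F$ is a solution for $a$ and $W$ is a solution for $a^*=-\bar a$,
then the form $\im(FW\,dz)$ is closed.
\end{enumerate}
\end{lemma}

For a nonzero meromorphic function $E$ on $\CC$, set
\[
F_a[E]=E\,m_a^{\overline E/E}.
\]
This is a solution for $a$ away from the poles of $E$. By uniqueness, it is
real symmetric if $a$ and $E$ are. Conversely, if $F$ is a solution for $a$,
then $F/E$ is a solution for $a\overline E/E$ away from the zeros and poles of
$E$. Lemma~\ref{lem:vekua}(2) therefore gives the following identification
rule. Let $E$ be rational, let $F$ be a solution for $a$ outside a finite set,
and let $c\in\R$. Then
\begin{equation}
\frac FE=o(|z-z_0|^{-1})\ \text{at every }z_0\in\CC,\quad
\lim_{z\to\infty}\frac FE=c
\quad\Longrightarrow\quad F=cF_a[E].
\label{eq:identify}
\end{equation}

For real symmetric $a$, let $\Pol_n(a)$ be the real vector space of real
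symmetric solutions on $\CC$ that are $O(|z|^n)$ at infinity. By
Lemma~\ref{lem:vekua}(1), each nonzero element is asymptotic to $cz^j$ with
$c\in\R\setminus\{0\}$ and $0\leq j\leq n$. Thus $F_a[1],\ldots,F_a[z^n]$ form a
basis, and the degree of an element can be read from its growth on the real
axis.

\subsection{Polynomial phases}

The function $m_a^{\overline E/E}$ depends only on the argument of $E$. Runge's
theorem lets us prescribe this argument almost freely, which replaces the usual
stationary phase calculation.

\begin{lemma}
\label{lem:phases}
Let $z_0\in\CC$. Suppose that $F_{a_1}[e^Q](z_0)=F_{a_2}[e^Q](z_0)$ for every
polynomial $Q$ with real coefficients. Then $a_1=a_2$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of $\eta\in\mathcal B$ with
$m_{a_1}^\eta(z_0)=m_{a_2}^\eta(z_0)$. It contains each $e^{-2i\im Q}$. By
Lemma~\ref{lem:vekua}(3), it is closed under weak-$*$ limits of sequences, and
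hence under almost everywhere limits.

Take finitely many disjoint closed squares $D_k$ in the upper half plane $\HH$
and real numbers $\theta_k$. By Runge's theorem, there is a polynomial $Q_0$
arbitrarily close to $i\theta_k$ on $D_k$ and to $-i\theta_k$ on the mirror
image of $D_k$. The real polynomial
$Q(z)=\frac12(Q_0(z)+\overline{Q_0(\bar z)})$ has the same property. Every
measurable unimodular function on $\HH$ can be approximated locally in measure
by functions constant on such squares, with the squares covering any bounded
part of $\HH$ up to arbitrarily small measure. Thus $\mathcal S$ contains every
real symmetric unimodular function.

Each real symmetric $\eta\in\mathcal B$ is the mean of two real symmetric
unimodular functions. Alternating them on thin vertical strips gives a sequence
that tends weak-$*$ to $\eta$. Hence $\eta\in\mathcal S$, and also
$\varepsilon\eta\in\mathcal S$ for $0<\varepsilon<1$. Since
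$(m_a^{\varepsilon\eta}-1)/\varepsilon\to\mathcal C(a\eta)$ as
$\varepsilon\to0$, we obtain
\[
\int_\CC\frac{(a_1-a_2)(z)\,\eta(z)}{z_0-z}\,dA(z)=0.
\]
Every bounded function is a complex linear combination of two real symmetric
elements of $\mathcal B$. Therefore $a_1=a_2$.
\end{proof}

\subsection{Recovery from polynomial solutions}

Let $a$ be real symmetric and $y\in\R$. For a real polynomial $E$ with
$E(y)\neq0$, let $K_{a,E}(\cdot,y)$ be the real multiple of $F_a[E/(z-y)]$ that
is asymptotic to $(z-y)^{-1}$ at $y$. We write $K_a=K_{a,1}$. By
Lemma~\ref{lem:vekua}(3),
\begin{equation}
|K_{a,E}(z,y)|\leq C_a^2\,\frac{|E(z)|}{|E(y)|\,|z-y|}.
\label{eq:kernel-bound}
\end{equation}
The next lemma expresses $K_a$ through solutions without poles. For $a=0$, it
is the Laplace integral for $(\xi-y)^{-1}$.

\begin{lemma}
\label{lem:kernel}
For real $\xi<y$, we have
\begin{equation}
K_a(\xi,y)=-\int_0^\infty F_a[e^{bz}](\xi)\,F_{a^*}[e^{-bz}](y)\,db.
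\label{eq:kernel}
\end{equation}
For $\xi>y$, the same formula holds with $\int_{-\infty}^0$ in place of
$-\int_0^\infty$.
\end{lemma}

\begin{proof}
Let $n>2\max\{|\xi|,|y|\}$ be an integer. Set $E_j=(1+z/n)^j$ and
$K_j=K_{a,E_j}(\cdot,y)$. At infinity, $K_j/E_j\to0$, and $K_{j+1}/E_j$ tends to
a real number $c$. The quotient $(K_{j+1}-K_j)/E_j$ is bounded near $-n$ and is
$o(|z-y|^{-1})$ at $y$. Thus \eqref{eq:identify} gives
$K_{j+1}-K_j=cF_a[E_j]$.

To find $c$, let $W=F_{a^*}[1/E_{j+1}]$. The product $K_{j+1}W$ is bounded near
$-n$. It is asymptotic to $W(y)/(z-y)$ at $y$ and to $cn/z$ at infinity. We
integrate the closed form $\im(K_{j+1}W\,dz)$ over a large circle and over small
circles about $y$ and $-n$. Since $c$ and $W(y)$ are real, this gives
$cn=W(y)$. Summing over $0\leq j<Bn$ for a positive integer $B$, we obtain
\[
K_{Bn}(\xi)-K_a(\xi,y)
=\int_0^B F_a[E_{\lfloor nb\rfloor}](\xi)\,
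F_{a^*}[1/E_{\lfloor nb\rfloor+1}](y)\,db.
\]
As $n\to\infty$, we have $E_{\lfloor nb\rfloor}\to e^{bz}$ pointwise. By
Lemma~\ref{lem:vekua}(3), the integrand converges boundedly to the one in
\eqref{eq:kernel}. By \eqref{eq:kernel-bound},
\[
\limsup_{n\to\infty}|K_{Bn}(\xi)|\leq C_a^2\,\frac{e^{B(\xi-y)}}{|\xi-y|}.
\]
Letting $B\to\infty$ proves \eqref{eq:kernel}. For $\xi>y$, we use
$E_j=(1-z/n)^j$ instead.
\end{proof}

\begin{proposition}
\label{prop:polynomials}
Let $a_1,a_2$ be real symmetric, and let $I=\{\xi\in\R:|\xi|>\rho\}$ for some
$\rho>0$. Suppose that, for every $n\geq0$,
\begin{equation}
\Pol_n(a_1)|_I\subset\Pol_n(a_2)|_I,\qquad
\Pol_n(a_1^*)|_I\subset\Pol_n(a_2^*)|_I.
\label{eq:inclusions}
\end{equation}
Then $a_1=a_2$.
\end{proposition}

\begin{proof}
We prove the identity
\begin{equation}
m_{a_1}^{\overline E/E}=m_{a_2}^{\overline E/E}\quad\text{on }I
\label{eq:agree}
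\end{equation}
for four successive classes of functions $E$. By Lemma~\ref{lem:vekua}(3), it
is preserved when $E$ converges locally uniformly in $\CC\setminus\R$ to a
function without zeros there.

(1) Let $E$ be a real polynomial of degree $n$ with $n$ distinct zeros in $I$.
Choose $F\in\Pol_n(a_2)$ equal to $F_{a_1}[E]$ on $I$. Then $F$ vanishes at the
zeros of $E$. Moreover, $F/E$ tends to $1$ along the real axis, and hence in
all directions. By \eqref{eq:identify}, $F=F_{a_2}[E]$, which proves
\eqref{eq:agree}.

(2) For real $b\neq0$, the polynomials
\[
\prod_{k=1}^n\Bigl(1+\frac{bz}{n+k/n}\Bigr)
\]
tend to $e^{bz}$ and have distinct zeros in $I$ when $n$ is large. Thus
\eqref{eq:agree} holds for $E=e^{bz}$. The same argument applies to $a_1^*$ and
$a_2^*$. Lemma~\ref{lem:kernel} now gives
\begin{equation}
K_{a_1}(\xi,y)=K_{a_2}(\xi,y),\qquad \xi,y\in I,\quad \xi\neq y.
\label{eq:kernels-agree}
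\end{equation}

(3) Let
\begin{equation}
E=\prod_{k=1}^n\frac{z-\xi_k}{z-y_k},\qquad \xi_k,y_k\in I.
\label{eq:rational}
\end{equation}
Suppose first that the $2n$ points are distinct, and let
$b_k=\lim_{z\to y_k}(z-y_k)F_{a_1}[E](z)$. These numbers are real. By
Lemma~\ref{lem:vekua}(2),
\[
F_{a_1}[E]=F_{a_1}[1]+\sum_{k=1}^nb_kK_{a_1}(\cdot,y_k).
\]
Set $F=F_{a_2}[1]+\sum_kb_kK_{a_2}(\cdot,y_k)$. Part (1) with $n=0$ and
\eqref{eq:kernels-agree} show that $F=F_{a_1}[E]$ on $I$ away from the poles.
In particular, $F(\xi_k)=0$. Also, $F/E$ is bounded near each $y_k$ and tends to
$1$ at infinity. Hence $F=F_{a_2}[E]$ by \eqref{eq:identify}, and
\eqref{eq:agree} follows. Passing to limits allows the points to coincide.

(4) The functions \eqref{eq:rational} form a multiplicative group. Let
$\mathcal V$ consist of the holomorphic functions $\Phi$ on $\CC\setminus\R$
such that $e^{b\Phi}$ lies in the locally uniform closure of this group for
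every $b\in\R$. Then $\mathcal V$ is a closed real vector space. It contains
$(y-z)^{-1}$ for each $y\in I$, because
\[
\Bigl(\frac{z-y-b/n}{z-y}\Bigr)^n\to e^{b/(y-z)}.
\]
As $y\to\infty$, we have
\[
y^{k+1}\Bigl(\frac1{y-z}-\sum_{0\leq j<k}\frac{z^j}{y^{j+1}}\Bigr)\to z^k.
\]
By induction on $k$, $\mathcal V$ contains every real polynomial $Q$. Thus
\eqref{eq:agree} holds for $E=e^Q$, and Lemma~\ref{lem:phases} gives $a_1=a_2$.
\end{proof}

\section{Uniqueness analysis}
\label{sec:uniqueness}

In this section, we first show that vanishing orders determine the spaces in
\eqref{eq:inclusions}. We then compare these orders by means of the
reciprocity relation, first at an unbalanced level and then in a direction of
symmetry.

\subsection{Vanishing orders at a boundary point}

Let $p\in\partial\Omega$ have interior angle $\alpha$, and set
$\beta=\alpha/\pi$. Choose a conformal map $\varphi:\HH\to\Omega$ with
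$\varphi(\infty)=p$. We use the boundary behavior of conformal maps at Dini
smooth corners \cite[Theorem~3.9]{Pommerenke}. If $\xi\in\R$ and the angle at
$\varphi(\xi)$ is $\alpha'$, then $(z-\xi)^{1-\alpha'/\pi}\varphi'(z)$ is
continuous and nonzero near $\xi$ in $\overline\HH$. At infinity,
\begin{equation}
\varphi(z)-p\sim Az^{-\beta},\qquad
\varphi'(z)\sim-\beta Az^{-\beta-1},\qquad A\neq0.
\label{eq:conformal}
\end{equation}
Consequently, $\varphi'\in L^q(\HH)\cap L^{q'}(\HH)$ for $q>2$ close to $2$.

For $\sigma\in\A$, extend $\gamma=\sigma\circ\varphi$ by
$\gamma(\bar z)=\gamma(z)$, and set
\[
a=-\tfrac12\dbar\log\gamma.
\]
This coefficient is real symmetric, and $|a|\leq C|\varphi'|$ in $\HH$, so
Section~\ref{sec:plane} applies. Let real functions
$u,\psi\in H^1_{\mathrm{loc}}$ satisfy $\dbar\psi=i\gamma\dbar u$. Direct
differentiation, using $\Delta\psi=\nabla\log\gamma\cdot\nabla\psi$, shows that
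\begin{equation}
F=\gamma^{-1/2}\psi-i\gamma^{1/2}u,\qquad
W=2\gamma^{-1/2}\partial\psi=-2i\gamma^{1/2}\partial u
\label{eq:FW}
\end{equation}
satisfy $\dbar F=a\overline F$ and $\dbar W=a^*\overline W$. Both are continuous
by elliptic regularity, since $q>2$. In particular, $\gamma^{-1/2}$ and
$i\gamma^{1/2}$ are solutions for $a$, and $\gamma^{-1/2}$ spans $\Pol_0(a)$.

Define the space of stream traces
\[
\mathcal T_n(\sigma,p)
=\{(\gamma^{1/2}P)\circ\varphi^{-1}|_{\partial\Omega\setminus\{p\}}:
P\in\Pol_n(a)\}.
\]
Its elements are real and continuous away from $p$. It contains the constants,
and every nonconstant element is unbounded near $p$.

\begin{lemma}
\label{lem:order}
Let $f$ be a nonconstant smooth voltage that is constant near $p$ and near each
vertex. There is an integer $\ell\geq1$ such that the following statements hold
with $\mu=\ell\pi/\alpha$.
\begin{enumerate}
\item For some $c>0$ and $c'\in\CC\setminus\{0\}$, as $x\to p$,
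\begin{align}
|\psi_\sigma(f)(x)-\psi_\sigma(f)(p)|&\sim c\,|x-p|^\mu,
&&x\in\partial\Omega,
\label{eq:order}\\
\partial u_\sigma(f)(x)&\sim c'(x-p)^{\mu-1},&&x\in\Omega.
\label{eq:gradient}
\end{align}
The constant $c$ is the same on both sides of $p$.
\item We have $\ell>n$ if and only if $\int_{\partial\Omega}\Psi\,df=0$ for all
$\Psi\in\mathcal T_n(\sigma,p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u=u_\sigma(f)\circ\varphi$ and $\psi=\psi_\sigma(f)\circ\varphi$, and
define $W$ by \eqref{eq:FW}. By conformal invariance, $W\in L^2(\HH)$. The set
$Z=\varphi^{-1}(\operatorname{supp}df)$ is compact in $\R$. Near a point of
$\R\setminus Z$, the trace of $u$ is constant. Odd reflection of $u$ minus this
constant and even reflection of $\psi$ preserve the relation
$\dbar\psi=i\gamma\dbar u$. Thus $W$ extends to a nonzero real symmetric
solution for $a^*$ in the connected set $\CC\setminus Z$. By
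Lemma~\ref{lem:vekua}(1) and square integrability,
\begin{equation}
W\sim c_0z^{-\ell-1}\quad\text{as }z\to\infty,
\qquad \ell\geq1,\quad c_0\in\R\setminus\{0\}.
\label{eq:W}
\end{equation}
For large real $|\xi|$, we have $\psi'(\xi)=\gamma^{1/2}W(\xi)$. Integration
gives
\[
|\psi(\xi)-\psi(\infty)|\sim\sigma(p)^{1/2}|c_0|\,\ell^{-1}|\xi|^{-\ell}.
\]
Together with \eqref{eq:conformal} and \eqref{eq:W}, this proves (1).

The support of $df$ contains no vertex, so $u_\sigma(f)$ is $C^1$ up to the
boundary near it \cite[Section~8.11]{GT}. Hence $W$ is continuous on
$\overline\HH$. For $P\in\Pol_n(a)$, we have
$\im(PW\,dz)=-\gamma^{1/2}P\,du$ on the real axis.
Lemma~\ref{lem:vekua}(4), applied in a half disk, gives
\[
\int_\R\gamma^{1/2}P\,du
=\lim_{r\to\infty}\im\int_{\{|z|=r\}\cap\HH}PW\,dz.
\]
For $P=F_a[z^j]$, the right side is $0$ if $j<\ell$ and $\pi c_0$ if $j=\ell$.
This proves (2).
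\end{proof}

We denote the exponent $\mu$ by $\mu_\sigma(f,p)$, and set
$\mu_\sigma(f,p)=\infty$ for constant $f$. Given a relatively open set
$\Gamma\subset\partial\Omega$ and points $p,p'\in\Gamma$, possibly equal, let
$\mathcal D$ be the space of smooth voltages supported in $\Gamma$ that are
constant near $p$, near $p'$, and near each vertex.

\begin{theorem}
\label{thm:orders}
Let $\sigma_1,\sigma_2\in\A$. Suppose that for every $n$ there is an $N$ such
that, for all $f\in\mathcal D$,
\begin{equation}
\min\{\mu_{\sigma_2}(f,p),\mu_{\sigma_2}(f,p')\}>N
\quad\Longrightarrow\quad
\mu_{\sigma_1}(f,p)>n.
\label{eq:order-condition}
\end{equation}
Then $\sigma_1=\sigma_2$. In particular, for each $p\in\partial\Omega$, the
function $f\mapsto\mu_\sigma(f,p)$ determines $\sigma\in\A$.
\end{theorem}

\begin{proof}
After shrinking $\Gamma$, we may assume that it consists of a short arc
$\Gamma_p$ about $p$ and, if $p'\neq p$, a disjoint arc $\Gamma_{p'}$ about
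$p'$, with no other vertices in either arc. Let $\gamma_j$ and $a_j$ correspond
to $\sigma_j$ under the same map $\varphi$. Choose $I=\{|\xi|>\rho\}$ with
$\varphi(I)\subset\Gamma_p$. We verify \eqref{eq:inclusions}.

Let $\Psi_1\in\mathcal T_n(\sigma_1,p)$. Apply \eqref{eq:order-condition} with
$n$ replaced by a number at least $n\pi/\alpha$. By Lemma~\ref{lem:order}(2),
for some integer $N$ the functional $f\mapsto\int\Psi_1\,df$ on $\mathcal D$
vanishes on the common kernel of the functionals given by
$\mathcal T_N(\sigma_2,p)$ and $\mathcal T_N(\sigma_2,p')$. These spaces are
finite dimensional. Hence there are $\Psi_2\in\mathcal T_N(\sigma_2,p)$ and
$\Psi_3\in\mathcal T_N(\sigma_2,p')$ such that
\[
\int_{\partial\Omega}(\Psi_1-\Psi_2-\Psi_3)\,df=0
\qquad\text{for all }f\in\mathcal D.
\]
If $p'=p$, we take $\Psi_3=0$. Testing with voltages that vanish near $p$ and
$p'$ shows that $\Psi_1-\Psi_2-\Psi_3$ is constant on each component of
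$\Gamma\setminus\{p,p'\}$. A voltage supported in $\Gamma_p$ and equal to one
near $p$ shows that the constants on the two sides of $p$ agree. If $p'\neq p$,
it also follows that $\Psi_3$ is bounded near $p'$, so $\Psi_3$ is constant.
Absorbing the constants in $\Psi_2$, we obtain $\Psi_1=\Psi_2$ on
$\Gamma_p\setminus\{p\}$.

Since $\gamma_1=\gamma_2$ on $\R$, each element of $\Pol_n(a_1)$ thus agrees on
$I$ with an element of $\Pol_N(a_2)$. Its growth on $I$ places the latter in
$\Pol_n(a_2)$. This is the first inclusion in \eqref{eq:inclusions}.

For the second inclusion, omit the index $j$ and let $V\in\Pol_n(a^*)$.
Lemma~\ref{lem:vekua}(4), with $F=i\gamma^{1/2}$ and $F=\gamma^{-1/2}$, allows
us to define
\[
\psi(z)=\int_0^z\re(\gamma^{1/2}V\,dz),\qquad
u(z)=-\int_0^z\im(\gamma^{-1/2}V\,dz).
\]
These functions satisfy $\dbar\psi=i\gamma\dbar u$. Under conjugation, $\psi$ is
even and $u$ is odd. Hence $P=\gamma^{-1/2}\psi-i\gamma^{1/2}u$ belongs to
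$\Pol_{n+1}(a)$ and vanishes at $0$. The map $V\mapsto P$ is injective. By
counting dimensions, its range and $\gamma^{-1/2}$ span $\Pol_{n+1}(a)$.
Therefore
\[
\Pol_n(a^*)|_\R
=\Bigl\{\gamma^{-1/2}\frac{d}{d\xi}(\gamma^{1/2}P):P\in\Pol_{n+1}(a)\Bigr\},
\]
and the second inclusion follows from the first.

Proposition~\ref{prop:polynomials} gives $a_1=a_2$. The real function
$\log(\gamma_1/\gamma_2)$ is then constant, and it vanishes on $\R$. Thus
$\sigma_1=\sigma_2$. The last assertion is the case $p'=p$ and $N=n$.
\end{proof}

\subsection{Directions with an unbalanced level}

We now prove the main result for ridge voltages.

\begin{theorem}
\label{thm:ridge}
Suppose that $e$ has an unbalanced level $t_*$. Let $\Gamma$ be any relatively
open subset of $\partial\Omega$ containing $x_+(t_*)$ and $x_-(t_*)$. Then
\[
\M_\Gamma=\{\strue\}\qquad\text{for every }\strue\in\A.
\]
On a convex polygon, the hypothesis holds for every direction other than the
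edge normals and the angle bisectors. If the polygon has no parallel edges, it
holds for every direction that is not parallel to an axis of symmetry.
\end{theorem}

\begin{proof}
Let $\sigma_1=\strue$, $\sigma_2\in\M_\Gamma$, $p=x_+(t_*)$, and
$p'=x_-(t_*)$. We prove \eqref{eq:order-condition} with $N=n$. If it fails,
there is an $f\in\mathcal D$ such that
\[
\mu:=\mu_{\sigma_1}(f,p)<\min\{\mu_{\sigma_2}(f,p),\mu_{\sigma_2}(f,p')\}.
\]
Let $\omega$ be as in Lemma~\ref{lem:reciprocity}. By \eqref{eq:order},
\begin{equation}
|\omega(x)-\omega(p)|\sim c\,|x-p|^\mu
\qquad\text{as }x\to p\text{ on }\partial\Omega.
\label{eq:omega}
\end{equation}

In case (1) of Definition~\ref{def:unbalanced}, both $x_+(t)$ and $x_-(t)$ tend
to $p$. Equations \eqref{eq:even} and \eqref{eq:omega} give
$\lambda(t)^\mu\to1$, a contradiction.

In case (2), convexity shows that $|x_+(t)-p|$ and $|x_-(t)-p'|$ are both
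comparable to $|t-t_*|$ near $t_*$. By \eqref{eq:even} and \eqref{eq:omega},
$|\omega(x)-\omega(p')|$ is then comparable to $|x-p'|^\mu$ on the boundary near
$p'$. Since $\mu_{\sigma_2}(f,p')>\mu$, we must have $\mu_{\sigma_1}(f,p')=\mu$.
Thus $|\omega(x)-\omega(p')|\sim\widetilde c\,|x-p'|^\mu$, with one constant
$\widetilde c>0$ on both sides of $p'$. Using \eqref{eq:even} again, we obtain
$\lambda(t)^\mu\to\widetilde c/c$ from both sides of $t_*$. This is also a
contradiction.

Theorem~\ref{thm:orders} now gives $\sigma_2=\sigma_1$. The assertions about
polygons follow from Proposition~\ref{prop:polygon}.
\end{proof}

For example, every direction works on a scalene triangle. On a square, every
direction works except possibly the four axes of symmetry, and the currents
near one corner suffice.

\subsection{Directions of symmetry}

In this subsection, $\Omega$ is invariant under the reflection $R$ in a line
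parallel to $e$, and no boundary segment is perpendicular to $e$. Then
\eqref{eq:even} becomes $\omega\circ R=\omega$ on $\partial\Omega$. The leading
terms of the stream functions are compatible with this identity, so we examine
the first term produced by the asymmetry of the conductivity. We need the
following estimate, proved in Appendix~\ref{app:sector}.

\begin{lemma}
\label{lem:sector}
Let $G$ be continuous on the sector
$\{re^{i\theta}:0\leq r\leq r_0,\ |\theta|\leq\alpha/2\}$, and let $k>0$. If
$|\dbar G|\leq Cr^{k-1}$ in the interior and $|G|\leq Cr^k$ on the two straight
sides, then $G=O(r^k)$ in the sector.
\end{lemma}

\begin{theorem}
\label{thm:corner}
Let $\Omega$ be a polygon, and let $p$ be a vertex with angle $\alpha$. Use
polar coordinates at $p$ in which $\Omega$ is locally $\{|\theta|<\alpha/2\}$.
Suppose that, uniformly in $\theta$,
\begin{equation}
\log\frac{\strue}{\strue\circ R}=\log\kappa+r^dS(\theta)+o(r^d),
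\label{eq:asymmetry}
\end{equation}
where $\kappa>0$, $d\geq1$, and $S$ is continuous. Suppose also that
\begin{equation}
\int_{-\alpha/2}^{\alpha/2}S(\theta)\,
e^{-i(2\ell\pi/\alpha+d)\theta}\,d\theta\neq0,
\qquad \ell=1,2,\ldots.
\label{eq:moments}
\end{equation}
Then $\M_\Gamma=\{\strue\}$ for every relatively open $\Gamma$ containing $p$
and $Rp$.
\end{theorem}

\begin{proof}
Let $\sigma_1=\strue$, $\sigma_2\in\M_\Gamma$, and $p'=Rp$. We prove
\eqref{eq:order-condition} with $N=n+d+1$. Suppose that it fails for some
$f\in\mathcal D$. Set $\mu=\mu_{\sigma_1}(f,p)\leq n$ and $\nu=\mu+d$. Write
$u=u_{\sigma_1}(f)$, $\psi=\psi_{\sigma_1}(f)$, and
$\widetilde\sigma=\sigma_1\circ R$. Define
\[
v=\kappa u+u\circ R-v_0,\qquad
\chi=\psi-\psi\circ R-\chi_0,\qquad
G=\chi-i\widetilde\sigma v,
\]
where the constants are chosen so that $v(p)=\chi(p)=0$. We work in a small
sector at $p$, with the complex coordinate $\zeta=re^{i\theta}$.

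On the two sides, $v=0$ because $f$ is constant near $p$ and $p'$. The identity
$\omega\circ R=\omega$ shows that $\chi$ differs there by a constant from
$\psi_{\sigma_2}(f)-\psi_{\sigma_2}(f)\circ R$. Both orders for $\sigma_2$ exceed
$N\geq\nu+1$, so
\begin{equation}
G=O(r^{\nu+1})\qquad\text{for }\theta=\pm\alpha/2.
\label{eq:G-sides}
\end{equation}
Since $R$ reverses orientation, \eqref{eq:stream} gives
$\dbar(\psi\circ R)=-i\widetilde\sigma\,\dbar(u\circ R)$. It follows that
\begin{equation}
\dbar G=i(\sigma_1-\kappa\widetilde\sigma)\,\dbar u-iv\,\dbar\widetilde\sigma.
\label{eq:G}
\end{equation}
By \eqref{eq:gradient} and \eqref{eq:asymmetry}, the first term on the right is
\[
c\,r^{\nu-1}\bigl(S(\theta)e^{-i(\mu-1)\theta}+o(1)\bigr),\qquad c\neq0.
\]
The second term is bounded by $C|G|$. Thus Lemma~\ref{lem:sector} improves a
bound $G=O(r^k)$ with $k\geq0$ to $G=O(r^{\min\{k+1,\nu\}})$. Starting from
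$k=0$, we obtain $G=O(r^\nu)$ after finitely many steps.

Let $D_\varepsilon$ be the part of the sector where $r>\varepsilon$. By
\eqref{eq:G-sides} and the bound just proved,
\[
\int_{D_\varepsilon}\zeta^{-\nu-1}\,\dbar G\,dA
=\frac1{2i}\int_{\partial D_\varepsilon}\zeta^{-\nu-1}G\,d\zeta=O(1)
\qquad\text{as }\varepsilon\to0.
\]
By \eqref{eq:G}, the left side equals
\[
c\Bigl(\int_{-\alpha/2}^{\alpha/2}S(\theta)e^{-i(2\mu+d)\theta}\,d\theta
+o(1)\Bigr)\log\frac1\varepsilon.
\]
Since $\mu=\ell\pi/\alpha$ for some $\ell\geq1$, this contradicts
\eqref{eq:moments}. Theorem~\ref{thm:orders} completes the proof.
\end{proof}

\begin{corollary}
\label{cor:gradient}
Let $\Omega$ be a polygon. Suppose that $\strue/(\strue\circ R)$ is
differentiable at a vertex $p$ and has nonzero gradient there. Then
$\M_\Gamma=\{\strue\}$ for every relatively open $\Gamma$ containing $p$ and
$Rp$.
\end{corollary}

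\begin{proof}
Here $d=1$ and $S(\theta)=Ae^{i\theta}+\bar Ae^{-i\theta}$ with $A\neq0$. With
$\mu=\ell\pi/\alpha$, the integral in \eqref{eq:moments} is
\[
A\,\frac{\sin(\mu\alpha)}{\mu}+\bar A\,\frac{\sin((\mu+1)\alpha)}{\mu+1}
=\frac{(-1)^\ell\bar A\sin\alpha}{\mu+1}.
\]
It is nonzero because $0<\alpha<\pi$.
\end{proof}

A gradient at a vertex is determined by the derivatives along the two edges.
For a $C^1$ conductivity, the hypothesis can therefore be checked from the
known function $\sigma_b$ alone. We finally treat a symmetric true
conductivity. This case needs no corner, so it includes the disk.

\begin{theorem}
\label{thm:symmetric}
If $\strue\circ R=\strue$, then $\M_{\partial\Omega}=\{\strue\}$.
\end{theorem}

\begin{proof}
Choose coordinates with $Rz=\bar z$. Let $\sigma_1=\strue$ and
$\sigma_2\in\M_{\partial\Omega}$. Extend $\sigma_1$ to a positive Lipschitz
function on $\CC$ that is invariant under $R$ and constant outside a disk.
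Extend $\sigma_2$ by the same exterior values. This extension is also
Lipschitz. Set $a_j=\frac12\dbar\log\sigma_j$. A real pair $(u,\psi)$ satisfies
\eqref{eq:stream} for $\sigma_j$ exactly when
$\sigma_j^{1/2}u+i\sigma_j^{-1/2}\psi$ is a solution for $a_j$.

For a real polynomial $Q$, write
$F_{a_1}[e^Q]=\sigma_1^{1/2}u+i\sigma_1^{-1/2}\psi$. This function is real
symmetric, so $u\circ R=u$. The trace $h\in H^{1/2}(\partial\Omega)$ of $u$ is
therefore a continuous function of $e\cdot x$. By Lemma~\ref{lem:reciprocity},
for every smooth voltage $f$,
\[
\langle(\Lambda_{\sigma_1}-\Lambda_{\sigma_2})h,f\rangle
=\int_{\partial\Omega}h\,d\omega=0.
\]
Thus $\Lambda_{\sigma_1}h=\Lambda_{\sigma_2}h$. Replacing $u$ by
$u_{\sigma_2}(h)$ in $\Omega$ gives a weak solution of the conductivity equation
for $\sigma_2$ on $\CC$. Its stream function can be chosen equal to $\psi$ in
the connected exterior of $\Omega$. The associated solution $F$ for $a_2$
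equals $F_{a_1}[e^Q]$ outside $\Omega$, so $e^{-Q}F\to1$ at infinity. By
Lemma~\ref{lem:vekua}(3), $F=F_{a_2}[e^Q]$. Lemma~\ref{lem:phases}, applied at
an exterior point, gives $a_1=a_2$. Hence $\sigma_1=\sigma_2$.
\end{proof}

\section{Application to the neural stream function method}
\label{sec:application}

In this section, we check our conditions for the examples in \cite{Li}. We then
obtain convergence to the true conductivity as the number of frequencies grows.

\subsection{The four test conductivities}

Let $\Omega=(-1,1)^2$, $e=(1,1)$, and $R(x_1,x_2)=(x_2,x_1)$. The conductivities
in \cite[Section~5]{Li} are
\begin{align*}
\sigma^{(1)}&=1+\exp(-8[x_1^2+(x_2-0.55)^2]),\\
\sigma^{(2)}&=1+\exp(-20[(x_1+0.7)^2+x_2^2])+\exp(-20[x_1^2+(x_2-0.7)^2]),\\
\sigma^{(3)}&=3-x_2-x_1^3x_2^2,\\
\sigma^{(4)}&=\tfrac32-\tfrac12\sin(2\pi x_1)\sin(2\pi x_2).
\end{align*}

\begin{proposition}
\label{prop:examples}
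If $\strue$ is any of these four functions, then
$\M_{\partial\Omega}=\{\strue\}$.
\end{proposition}

\begin{proof}
At $p=(1,1)$, the derivative $\partial_{x_1}-\partial_{x_2}$ of each of the
three Gaussians is negative. Hence Corollary~\ref{cor:gradient} applies to
$\sigma^{(1)}$ and $\sigma^{(2)}$. Next,
\[
\sigma^{(3)}-\sigma^{(3)}\circ R=(x_1-x_2)(1-x_1^2x_2^2).
\]
This function vanishes at $p=(1,-1)$ and has gradient $(-4,4)$ there, so the
same corollary applies. Finally, $\sigma^{(4)}\circ R=\sigma^{(4)}$, and we use
Theorem~\ref{thm:symmetric}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:corner} also applies with constant boundary values. Suppose
that $\strue=1+(1-x_1^2)(1-x_2^2)g$ near $p=(1,1)$, as for the trial
conductivities in \cite{Li}, with $g\in C^1$ and
$\partial_{x_1}g(p)\neq\partial_{x_2}g(p)$. Then $d=3$, and $S$ is a nonzero
multiple of $\sin3\theta-\sin\theta$. Condition \eqref{eq:moments} holds because
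\[
\int_{-\pi/4}^{\pi/4}(\sin3\theta-\sin\theta)\sin((4\ell+3)\theta)\,d\theta
=(-1)^\ell\Bigl(\frac1{4\ell+6}-\frac1{4\ell+2}\Bigr)\neq0.
\]
\end{remark}

\subsection{Convergence to the true conductivity}

Consider a neural trial tuple from \cite{Li} for the first $M$ voltages in
\eqref{eq:voltages}. Let $\sigma$ be its conductivity, $\mathcal L$ its
continuous loss with fixed weights, and $\delta$ the noise level. By
\cite[Theorem~4.2]{Li},
\begin{equation}
\frac1M\sum_{j=1}^M
\|\Lambda_\sigma f_j-\Lambda_{\strue}f_j\|_{H^{-1/2}(\partial\Omega)}^2
\leq C(\mathcal L+\delta^2),
\label{eq:loss}
\end{equation}
where $C$ is independent of $M$ and of the tuple.

\begin{corollary}
Suppose that the hypotheses of Theorem~\ref{thm:ridge}, \ref{thm:corner}, or
\ref{thm:symmetric} hold. Consider trial tuples with $M_n\to\infty$ and
$M_n(\mathcal L_n+\delta_n^2)\to0$. If their conductivities $\sigma_n$ have
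uniformly bounded Lipschitz constants, then $\sigma_n\to\strue$ in
$C(\overline\Omega)$.
\end{corollary}

\begin{proof}
By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence
converging uniformly to some $\sigma\in\A$. For fixed $j$, the map
$\sigma\mapsto\Lambda_\sigma f_j$ is continuous from the uniform norm to
$H^{-1/2}(\partial\Omega)$. Thus \eqref{eq:loss} gives
$\sigma\in\M_{\partial\Omega}=\{\strue\}$.
\end{proof}

The Lipschitz bound is an additional constraint on the training. It takes the
place of the stability hypothesis \cite[Assumption~4.3]{Li}.

\section{Concluding remarks}
\label{sec:conclusion}

We have shown that voltages varying in one direction determine a Lipschitz
conductivity with known boundary values on a convex polygon, apart from at most
finitely many directions. The corner turns reciprocity into a comparison of
vanishing orders, and these orders determine the conductivity in the whole
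domain.

We do not know whether any direction actually fails. For the diagonal of the
square, our results leave open, for example, a nonsymmetric true conductivity
that is constant near the boundary. They also leave open the two directions
parallel to the edges of the square, and nonsymmetric conductivities on the
disk. The proofs use infinitely many exact measurements and give no stability
estimate, so they do not account for the accuracy observed in \cite{Li} with
four voltages.

\appendix

\section{Properties of the normalized solutions}
\label{app:vekua}

\begin{proof}[Proof of Lemma~\ref{lem:vekua}]
The kernel $1/z$ belongs to $L^{q'}$ in the unit disk and to $L^q$ outside it.
By H\"older's inequality and continuity of translations, the functions
$\mathcal Cg$ with $|g|\leq|a|$ are uniformly bounded and equicontinuous. They
are dominated by $|a|*|\pi z|^{-1}$, which tends to zero at infinity. Hence they
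form a relatively compact subset of the space $C_0(\CC)$ of continuous
functions vanishing at infinity.

For (1), set $s=\mathcal C(a\overline F/F)$, where the quotient is taken to be
zero at the zeros of $F$ and outside its domain. Both $F$ and $s$ are locally
in $W^{1,q}$, and $\dbar(Fe^{-s})=0$. Part (2) follows from the removable
singularity theorem and Liouville's theorem applied to $Fe^{-s}$.

For (3), the real linear operator $Tg=\mathcal C(a\eta\bar g)$ is compact on
$C_0(\CC)$. By (2), it has no nonzero fixed point. The Fredholm alternative
gives a solution of $g-Tg=\mathcal C(a\eta)$, and we set $m_a^\eta=1+g$.
Uniqueness follows from (2). The holomorphic factor of $m_a^\eta$ in (1) equals
one, so the uniform bound on $s$ gives the two bounds on $|m_a^\eta|$. The
functions $m_a^{\eta_n}-1$ are therefore relatively compact in $C_0(\CC)$. Since
$a/(z-\cdot)$ is integrable for each $z$, we may pass to the limit in the
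integral equation along any uniformly convergent subsequence. By uniqueness,
the limit is $m_a^\eta$.

For (4), $\dbar(FW)=a\overline FW-\bar aF\overline W$ is purely imaginary. Thus
$d(FW\,dz)=2i\,\dbar(FW)\,dA$ is real.
\end{proof}

\section{An estimate in a sector}
\label{app:sector}

\begin{proof}[Proof of Lemma~\ref{lem:sector}]
On the half strip $\Sigma=\{\re w<\log r_0,\ |\im w|<\alpha/2\}$, set
$g(w)=e^{-kw}G(e^w)$. This function is bounded on $\partial\Sigma$ and grows at
most exponentially, and $\dbar g$ is bounded in $\Sigma$. The function
\[
g_0(w)=\frac1\pi\int_\Sigma\frac{e^{-(w-w')^2}}{w-w'}\,\dbar g(w')\,dA(w')
\]
is bounded and continuous on $\overline\Sigma$, and $\dbar g_0=\dbar g$ in
$\Sigma$. The Phragm\'en--Lindel\"of principle shows that the holomorphic
function $g-g_0$ is bounded. Hence $g$ is bounded, which is the assertion.
\end{proof}

\end{document}
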